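# Fixed versus Adaptive Fusion of Prompt Scores: A Quadratic Worst-Case Gap under Monotone Likelihood Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

SPARC ranks images by fusing the scores of $m$ compound prompts. Its authors show that the second-highest score can beat the highest, and suggest that fixed fusion rules are suboptimal in general. We determine how far any fixed rule can go in the worst case. We assume that scores are i.i.d. given the label, and that their two unknown densities have a monotone likelihood ratio and squared Hellinger distance at least $h$. For fixed $h$, the best worst-case probability of misordering a positive and a negative image is $(1-h^2)^{m+o(m)}$, and the median attains it. Known densities would allow $(1-h)^{2m}$. For a small constant error, fixed rules need order $h^{-2}$ prompts, even with additive log-concave noise if it may be skewed. A label-free rule that compares images directly needs only $O(h^{-1}\log^2(1/h))$. We also show that every function of the sorted scores behaves like one signed order statistic, or a constant, under a suitable increasing distortion of the score scale.

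## 1. Introduction

A vision-language model can help detect a cat by scoring prompts such as "cat and sofa" and "cat and dog". These scores must then be fused into a ranking of the images. In SPARC, Miller et al. [1] find that the maximum is a poor choice. In their noise model they prove that the second maximum is better when prompts are numerous, and that the comparison can reverse when prompts are few. From this they suggest that fixed rules are generally suboptimal and that fusion should adapt to the unlabeled images.

**How Good Can a Fixed Rule Be?** A comparison of two order statistics leaves room for a better formula. A fixed rule could inspect an image's scores, estimate their shape, and decide which ranks to trust. We therefore study all functions of one image's scores. We assume conditionally i.i.d. scores with a monotone likelihood ratio, so that a higher score is always at least as strong evidence for the class. The squared Hellinger distance $h$ measures the signal in one prompt.

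**A. The Exact Limit of Fixed Fusion.** In the worst case over this class, no fixed rule has a better error exponent than the median. This exponent is about $h^2$ for small $h$, while knowing the distributions gives at least $2h$. The lower bound uses a finite list of instances that depends on neither the rule nor $m$.

**B. Every Rank Rule Can Be Reduced to One Rank.** Any function of the sorted scores behaves like a single $k$-th maximum, its negative, or a constant, once the scores pass through a suitable increasing curve. This requires only that the scores have a joint density. In our i.i.d. class it gives the sharp number of prompts that such rules need as $h\to0$.

**Adaptivity.** A direct comparison of two unlabeled images has error exponent at least $h/12$ throughout the class. The quadratic loss therefore comes from having to score each image on its own.

### 1.1. Related Work

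**Order Statistics.** Besides [1], the closest comparison of order statistics is by Di Tillio, Ottaviani and Sørensen [2]. They assume a monotone likelihood ratio and study how informativeness changes with sample size. Pensia, Jog and Loh [3] show that one threshold, chosen for a known pair of distributions, preserves Hellinger distance up to a logarithm. Glynn and Juneja [4] study error exponents for selecting the best population. These works do not optimize over all statistics fixed before the distributions are known.

**Location Estimation.** Compton and Valiant [5] nearly attain Hellinger rates for unknown symmetric log-concave noise, and rule this out for symmetric unimodal noise. Wang and Gao [6] remove the logarithmic losses in the log-concave case. Their estimator is a fixed rule in our sense, and it orders two shifted samples with $O(1/h)$ observations. We show that dropping symmetry raises the requirement to order $h^{-2}$. This does not follow from non-identifiability of the center, since ranking does not require a center.

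**Sources of the Techniques.** Lemma 1 is the $3/4$ bound for nontransitive dice [7, 8]. Kleinberg and Raghu [9] use such dice to limit test scores in a different problem. Closing a cycle with maps of small support borrows from work on homeomorphism groups [10]. Lemma 5 is a form of positional dictatorship [11, 12], and combining it with Ramsey's theorem is a canonical ordering argument [13]. Yu and Chow [14] reduce arbitrary estimators to invariant ones in a similar spirit. Our pairwise rule is a discretized relative of tests for likelihood-ratio order [15].

## 2. Method

*Setup.* An *instance* is a pair $(P,Q)$ of laws on $\mathbb R$ with densities $p,q$. A positive image has scores $X\sim P^m$, and an independent negative image has scores $Y\sim Q^m$. The instance is *ordered* if
$$p(s)q(t)\le p(t)q(s)\qquad\text{for all }s<t.$$
Its *affinity* is $\int\sqrt{pq}$. For $0<h<1$, let $\mathcal M_h$ be the set of ordered instances with affinity at most $1-h$.

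### 2.1. Fixed Fusion

A *fixed rule* is any Borel function $T:\mathbb R^m\to\mathbb R$. It may depend on $m$ and $h$, but not on the instance. Its error is
$$\operatorname{err}(T;P,Q)=\Pr(T(X)<T(Y))+\tfrac12\Pr(T(X)=T(Y)).$$
This is one minus the AUC, which is the win probability analyzed in [1].

A *rank rule* is a fixed rule that depends only on the sorted scores $r_1\ge\dots\ge r_m$. The median is $r_{\lceil m/2\rceil}$.

### 2.2. Pairwise Fusion

For $m\ge2$, put $J=\lceil\log_2m\rceil$. Let $\Psi$ be the set of nondecreasing functions on $\mathbb R$ with values in $\{0,\pm2^{-1},\dots,\pm2^{-J}\}$. Define
$$L(x,y)=\max_{\psi\in\Psi}\prod_{i=1}^m(1+\psi(x_i))(1-\psi(y_i)).$$
Image $x$ *beats* image $y$ if $L(x,y)>L(y,x)$. We rank a batch by number of wins. If every positive beats every negative, all positives come first.

## 3. Noise Model and Limits of Fusion

In [1], prompt $i$ receives the score $\max(\tilde y_0,\tilde y_i)+\delta\min(\tilde y_0,\tilde y_i)+\varepsilon_i$. Here $\tilde y_0$ and $\tilde y_i$ indicate whether the target and its $i$-th companion are visible. When the target is visible in neither image (Case 1 of [1]), this becomes
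$$s_i=\tilde y_i+\varepsilon_i,\qquad \tilde y_i\sim\mathrm{Bernoulli}(\rho_\pm),\qquad \rho_+>\rho_-,\tag{1}$$
where the sign is the image's label. For i.i.d. log-concave noise, this instance is ordered.

A *response curve* is an increasing piecewise-linear bijection $\varphi$ of $\mathbb R$, applied to every score. It models the unknown output scale of a black box. It preserves ordering, affinity, and the error of every order statistic.

**Theorem (informal).** *Over $\mathcal M_h$, the worst-case performance is as follows.* Here $\Phi$ is the standard normal distribution function and $z>0$ is fixed.

| Fusion | Error for fixed $h$ | Prompts for error $\Phi(-z)$ as $h\to0$ |
|---|---|---|
| Known likelihood ratio | $\le(1-h)^{2m}$ | $O(1/h)$ |
| Pairwise | $\le e^{-mh/12+O(\log^2m)}$ | $O(h^{-1}\log^2(1/h))$ |
| Best fixed rule | $(1-h^2)^{m+o(m)}$ | $(1+o(1))\,z^2/(2h^2)$, among rank rules |

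The first row is the standard Bhattacharyya bound. The other rows are proved in the Supplementary Material.

### 3.1. Implications and Scope

Weakening the maximum all the way to the median gives the best worst-case exponent. Any further gain must use other images or more knowledge of the score distributions.

Our class is larger than the model of [1]. Within model (1), our lower bounds use either a response curve, which may be very irregular, or skewed noise with an affine calibration. We claim no lower bound for undistorted Gaussian noise. We also do not analyze SPARC's debiasing or its max-variance weights.

## 4. Conclusions

For conditionally i.i.d. scores with a monotone likelihood ratio, the suggestion of [1] holds in a quantitative worst-case form. Fixed fusion needs quadratically more prompts than adaptive fusion, up to logarithms. Among fixed rules, the median has the optimal worst-case exponent.

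# Supplementary Material

## 5. Theory of Fixed and Adaptive Fusion

### 5.1. Theory Overview

Theorems 1 and 4 arrange score distributions in a cycle, with each consecutive pair close to a strongly ordered instance. A real-valued score cannot increase all the way around, so it fails on some pair. Theorems 2 and 3 reduce rank rules to order statistics. Theorem 5 analyzes pairwise fusion.

### 5.2. Preliminaries

We identify a law with its distribution function. We write $\mathrm{KL}$ for relative entropy and $d(a\|b)$ for its Bernoulli version.

For $x,y\in(0,1]$, the *block instance* $(x,y)$ lives on three consecutive intervals partitioning $[0,1]$. From bottom to top, $Q$ has masses $(1-x,x,0)$ and $P$ has masses $(0,y,1-y)$. Both are uniform within each interval. An interval with no mass under either law is omitted. This instance is ordered and has affinity $\sqrt{xy}$.

### 5.3. Formal Theorem Statements

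**Theorem 1.** *Fix $h\in(0,1)$.*

*(a) The median has error at most $4m^2(1-h^2)^{m-2}$ on every instance in $\mathcal M_h$.*

*(b) For every $0<\lambda<1-h^2$, there are a finite list of instances in $\mathcal M_h$ and an integer $m_0$ such that, for all $m\ge m_0$, every fixed rule has error at least $\lambda^m/8$ on some listed instance. The listed densities are positive step functions on $[0,1]$.*

**Theorem 2.** *For every rank rule $T$ there are $k\in\{1,\dots,m\}$ and $\varsigma\in\{-1,0,1\}$ with the following property. Let $S^1,\dots,S^N\in\mathbb R^m$ have any joint density, and let $\eta>0$. Then there is a response curve $\varphi$ such that, with probability at least $1-\eta$, for all $a\ne b$,*
$$\operatorname{sign}\big(T(\varphi S^a)-T(\varphi S^b)\big)=\varsigma\,\operatorname{sign}\big(r_k(S^a)-r_k(S^b)\big).$$

**Theorem 3.** *Let $m\to\infty$ with $h\sqrt m\to c\in[0,\infty)$.*

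*(a) The median has error at most $\Phi(-c\sqrt2)+o(1)$ uniformly over $\mathcal M_h$.*

*(b) Every rank rule has error at least $\Phi(-c\sqrt2)-o(1)$ on some instance in $\mathcal M_h$. The instance can be taken from model (1), with Gaussian noise, $0<\rho_-<\rho_+<1$ and a response curve, so that the maximum or the minimum has error at most $(1-h)^{2m}$.*

For example, take $h=m^{-2/3}$. Every rank rule is asymptotically no better than chance on some instance where an extreme score errs with probability at most $e^{-2m^{1/3}}$.

**Theorem 4.** *For every even $n\ge12$ there are $4n$ instances in $\mathcal M_{1/(16n)}$ such that:*

*(a) Each $Q$ is a log-concave beta law on an interval of length between $1$ and $2$, and $P$ is its translate by $1/(4n)$.*

*(b) On each instance, the maximum or the minimum has error at most $e^{-m/(8n)}$.*

*(c) For every $m$, every fixed rule has error at least $\frac1{16}e^{-48m/n^2}$ on one of them.*

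Up to an affine calibration, these instances are model (1) with $\rho_+=1$ and $\rho_-=0$.

**Theorem 5.** *For $m\ge2$ and every instance in $\mathcal M_h$, the positive image fails to beat the negative image with probability at most $3m^{\lceil\log_2m\rceil}e^{-mh/12}$.*

### 5.4. Proof of Theorem 1

**Lemma 1.** *For any laws $F_0,\dots,F_K=F_0$ and any fixed rule $T$, some $j$ has $\operatorname{err}(T;F_j,F_{j-1})\ge1/4$.*

*Proof.* Let $Z_j$ consist of the value of $T$ on a sample from $F_j^m$, followed by an independent uniform tie-breaker. Order such pairs lexicographically. The error in question is $\Pr(Z_j<Z_{j-1})$ for independent draws.

Each $Z_j$ is atomless, so there is $\mu_j\in\mathbb R\times[0,1]$ with $\Pr(Z_j<\mu_j)=1/2$. Take $\mu_K=\mu_0$. Some $j$ has $\mu_j\le\mu_{j-1}$, and the event $Z_j<\mu_j\le\mu_{j-1}<Z_{j-1}$ has probability $1/4$. ∎

**Lemma 2.** *Let $U\sim\mathrm{Beta}(k,m+1-k)$ and $V\sim\mathrm{Beta}(m+1-k,k)$ be independent. On $\mathcal M_h$, the error of $r_k$ is at most $\Pr(4UV\le(1-h)^2)$.*

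*Proof.* For $s\le t<s'$, ordering gives $p(s)q(s')\le\sqrt{p(s)q(s)p(s')q(s')}$. Integrating,
$$P(t)(1-Q(t))\le\int_{-\infty}^t\sqrt{pq}\,\int_t^\infty\sqrt{pq}\le\frac{(1-h)^2}4.$$
The variables $U=1-Q(r_k(Y))$ and $V=P(r_k(X))$ have the stated laws. If $r_k(X)\le r_k(Y)$, the inequality at $t=r_k(X)$ gives $4UV\le(1-h)^2$. ∎

The next lemma shows that every quantile has an instance on which it is no better than the median's worst case.

**Lemma 3.** *For all $h,\tau\in(0,1)$ there are a block instance with affinity $1-h$ and a threshold $t$ such that $P(t),Q(t)\in(0,1)$ and*
$$d(\tau\|P(t))+d(\tau\|Q(t))\le-\log(1-h^2).$$

*Proof.* Put $B=1-h$ and take $xy=B^2$. Let $t$ leave a fraction $s$ of the middle interval above it. Then $u:=1-Q(t)=xs$ and $v:=P(t)=y(1-s)$. Define
$$\beta=\sqrt{v(1-u)}+\sqrt{u(1-v)},\qquad \tau^*=\sqrt{v(1-u)}/\beta.$$
Substitution gives $d(\tau^*\|v)+d(\tau^*\|1-u)=-\log\beta^2$. It suffices to realize every $\tau^*\in(0,1)$ with $\beta^2\ge1-h^2$.

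Start at $x=y=B$ and $s=1/2$, where $\tau^*=1/2$ and $\beta^2=1-h^2$.

First increase $y$ to $1$, keeping $s=1/2$ and $xy=B^2$. The product $uv$ stays constant and $u+v$ increases. The derivative of
$$\beta^2=u+v-2uv+2\sqrt{uv(1-u-v+uv)}$$
with respect to $u+v$ is $1-\sqrt{uv/((1-u)(1-v))}$. This is nonnegative because $u,v\le1/2$.

Next decrease $s$ toward $0$. Now $\beta=\sqrt{(1-s)(1-B^2s)}+Bs$. This function is concave, is at most $1$ by Cauchy–Schwarz, and equals $1$ at $s=0$. So $\beta$ again does not decrease along the path.

Meanwhile $\tau^*\to1$, so by continuity the path covers $[1/2,1)$. Exchanging $x$ with $y$ and $s$ with $1-s$ covers $(0,1/2]$. ∎

Let $\mathcal G$ be the group of increasing bijections of $[0,1]$ with finitely many linear pieces. Products denote composition. Its elements are the distribution functions of positive step densities. For $F,G\in\mathcal G$, define
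$$\operatorname{cost}(F,G)=\inf\{\mathrm{KL}(F\|P)+\mathrm{KL}(G\|Q):\ P,Q\in\mathcal G,\ (P,Q)\in\mathcal M_h\}.$$
Composition on the right is a common increasing change of variable. Hence $\operatorname{cost}(FH,GH)=\operatorname{cost}(F,G)$ for all $H\in\mathcal G$.

**Lemma 4.** *If $E>-\log(1-h^2)$, there is a cycle $F_0,\dots,F_K=F_0$ in $\mathcal G$ with $\operatorname{cost}(F_j,F_{j-1})<E$ for every $j$.*

*Proof.* Call $g$ *cheap* if $\operatorname{cost}(g,\mathrm{id})<E$. It suffices to write the identity as a nonempty product $g_K\cdots g_1$ of cheap maps, and then set $F_j=g_j\cdots g_1$.

**Step 1: Every $\tau\in(0,1)$ has a cheap $g$ with $g(\tau)>\tau$.** Choose $h'>h$ with $-\log(1-h'^2)<E$, and apply Lemma 3 to $h'$. Replace the resulting pair by
$$P'=(1-\zeta)P+\zeta Q,\qquad Q'=\zeta P+(1-\zeta)Q.$$
This multiplies $p(t)q(s)-p(s)q(t)$ by $1-2\zeta$. For small $\zeta>0$, the new pair therefore lies in $\mathcal M_h$, has positive densities, and satisfies $d(\tau\|P'(t))+d(\tau\|Q'(t))<E$.

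Rescale $Q'$ on each side of $t$ to obtain $G$ with $G(t)=\tau$. Rescale $P'$ likewise to obtain $F$ with $F(t)=\tau'>\tau$. Then
$$\operatorname{cost}(F,G)\le d(\tau'\|P'(t))+d(\tau\|Q'(t))<E$$
when $\tau'$ is close to $\tau$. Take $g=FG^{-1}$.

It follows that products of cheap maps move any point of $(0,1)$ arbitrarily close to $1$. Otherwise its orbit would have a supremum $\tau<1$, and the map just constructed would move nearby orbit points beyond $\tau$.

**Step 2: Changes near an endpoint are cheap.** Choose $c\in(1/2,1)$ with $2\sqrt{c(1-c)}\le1-h$. Let $f\in\mathcal G$ be linear on $[0,c]$ and on $[c,1]$, with $f(c)=1-c$. Then $(f,\mathrm{id})\in\mathcal M_h$, so $f$ is cheap. Its largest slope is $\kappa=c/(1-c)$. Fix $0<\eta<1-c$ with $(\kappa+1)\eta\log2<E$.

Suppose $a\in\mathcal G$ is the identity outside $I$, where $I=[0,\eta]$ or $I=[1-\eta,1]$. We claim that $fa$ is cheap. Put $\bar a=(a+\mathrm{id})/2$. The instance $(f\bar a,\bar a)$ lies in $\mathcal M_h$. Since $f$ is affine on $I$, we have $f\bar a=(fa+f)/2$. The density ratios of $fa$ to $f\bar a$ and of $\mathrm{id}$ to $\bar a$ are therefore at most $2$ on $I$ and equal to $1$ elsewhere. Thus
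$$\mathrm{KL}(fa\|f\bar a)+\mathrm{KL}(\mathrm{id}\|\bar a)\le(\kappa+1)\eta\log2<E.$$

**Step 3: Close the cycle.** By Step 1, there is a product $w$ of cheap maps such that $W=wf$ satisfies $W(\eta)>1-\eta$. Since $f(x)<x$ on $(0,1)$, some power $R=f^N$ with $N\ge1$ satisfies $R(1-\eta)<\eta$.

Define $a$ to equal $W^{-1}R^{-1}$ on $[0,R(1-\eta)]$, to be the identity on $[\eta,1]$, and to be linear in between. It belongs to $\mathcal G$ because $W^{-1}(1-\eta)<\eta$. The map $WaR$ is the identity on $[0,1-\eta]$, and so is its inverse $b$. Therefore
$$\mathrm{id}=WaRb=w\,(fa)\,f^{N-1}\,(fb).$$
By Step 2, this is a product of cheap maps. ∎

*Proof of Theorem 1.* (a) Apply Lemma 2 with $k=\lceil m/2\rceil$. Each beta density is at most $2m(4u(1-u))^{k-1}$. When $4uv\le(1-h)^2$,
$$16uv(1-u)(1-v)\le\big(4\sqrt{uv}\,(1-\sqrt{uv})\big)^2\le(1-h^2)^2.$$
The joint density on this region is thus at most $4m^2(1-h^2)^{2k-2}$, and $2k-2\ge m-2$.

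(b) Apply Lemma 4 with $E=-\log\lambda$. For each $j$, choose an instance $(P_j,Q_j)$ witnessing $\operatorname{cost}(F_j,F_{j-1})<E$. These instances form the list.

Let $\Lambda_j$ be the log-likelihood ratio of $F_j^m\otimes F_{j-1}^m$ to $P_j^m\otimes Q_j^m$. Under the former law, the law of large numbers gives $\Pr(\Lambda_j>mE)\le1/8$ for all $j$ once $m\ge m_0$. Given $T$, take $j$ from Lemma 1. Changing measure on $\{\Lambda_j\le mE\}$ gives
$$\operatorname{err}(T;P_j,Q_j)\ge e^{-mE}\left(\tfrac14-\tfrac18\right)=\lambda^m/8.\qquad∎$$

### 5.5. Proof of Theorem 2

Identify $m$-element subsets of $\mathbb R$ with strictly decreasing vectors. The *order type* of a pair records all comparisons between their entries.

**Lemma 5.** *Let $\succeq$ be a total preorder on these vectors that depends only on order type. Either all vectors are equivalent, or there are $k$ and $\varsigma=\pm1$ such that $\varsigma(x_k-y_k)>0$ implies $x\succ y$.*

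*Proof.* For small $\epsilon>0$, the order type of $(y+\epsilon z,y)$ depends only on the signs of the coordinates of $z$. Let $C$ be the set of $z$ for which $y+\epsilon z\succeq y$. Transitivity makes $C$ a convex cone, and totality gives $C\cup-C=\mathbb R^m$.

If $C\ne\mathbb R^m$, it lies in a half-space $\{z:\langle w,z\rangle\ge0\}$ with $w\ne0$. Then $\langle w,z\rangle>0$ implies $-z\notin C$, so $y+\epsilon z\succ y$. If $w$ had two nonzero coordinates, two vectors with the same signs would lie strictly on opposite sides of the hyperplane. Only one would belong to $C$, which is impossible. So $w$ is a positive multiple of $\varsigma e_k$ for some $k$ and $\varsigma$.

Finally, divide the segment from $y$ to $x$ into short steps. If $C=\mathbb R^m$, every step is an equivalence. Otherwise every step is a strict improvement when $\varsigma(x_k-y_k)>0$. ∎

Call a finite set $H\subset\mathbb R$ *stable* if the following holds for all disjoint $m$-subsets $A,A'$. When their entries are perturbed independently and uniformly in $[-\zeta,\zeta]$, the sign of $T(A)-T(A')$ is unchanged with probability tending to $1$ as $\zeta\to0$.

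**Lemma 6.** *There are $k$, $\varsigma\in\{-1,0,1\}$ and arbitrarily large stable sets $H$ such that all disjoint $m$-subsets of $H$ satisfy*
$$\operatorname{sign}(T(A)-T(A'))=\varsigma\,\operatorname{sign}(r_k(A)-r_k(A')).$$

*Proof.* A finite i.i.d. uniform sample from $(0,1)$ is almost surely stable. Indeed, $T$ is approximately continuous almost everywhere, which handles $T(A)\ne T(A')$. If these two independent values are equal, their common value is almost surely one of the countably many atoms of their law. Both vectors are then almost surely Lebesgue density points of that level set. This handles equality.

Take a large stable set. Color each $2m$-subset by the signs of $T(A)-T(A')$ for all its pairs of $m$-subsets, indexed by position. For any $n\ge3m$, Ramsey's theorem gives a monochromatic set of $n+m$ points if the original set is large enough. Let $H$ consist of its lowest $n$ points.

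For $m$-subsets $A,A'$ of $H$, the union can be completed to $2m$ points using the discarded top points. Their comparison therefore depends only on order type. Any three $m$-subsets of $\mathbb R$ embed in $H$ with their order preserved, so these comparisons define a total preorder as in Lemma 5. That lemma supplies $(k,\varsigma)$, and one such pair occurs for infinitely many $n$. ∎

*Proof of Theorem 2.* The $Nm$ scores are atomless and almost surely distinct. Choose disjoint compact intervals $I_1<\dots<I_n$ such that, with probability at least $1-\eta/2$, all scores lie in different intervals. Take points $z_1<\dots<z_n$ from a set given by Lemma 6. For small $\zeta$, let $\varphi$ map $I_j$ affinely and increasingly onto $[z_j-\zeta,z_j+\zeta]$, and extend it to a response curve.

Condition on an assignment of the scores to distinct intervals. Their relative positions within the intervals have a density that does not depend on $\zeta$. By stability and absolute continuity, replacing each transformed score by its center $z_j$ changes a comparison with probability tending to $0$. Lemma 6 determines the comparisons at the centers. There are finitely many assignments, so a small enough $\zeta$ completes the proof. ∎

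### 5.6. Proof of Theorem 3

Put $k_0=\lceil m/2\rceil$.

(a) In Lemma 2 with $k=k_0$, the variables $\sqrt m\log(2U)$ and $\sqrt m\log(2V)$ converge to independent standard normals. Also $2\sqrt m\log(1-h)\to-2c$. The bound therefore tends to $\Phi(-c\sqrt2)$.

(b) Given $T$, take $(k,\varsigma)$ from Theorem 2. Choose $x$ slightly smaller than $(1-h)^2$.

**Case 1: $k\le k_0$.** Use the block instance $(x,1)$. The minimum succeeds whenever a negative score falls in the bottom interval, so its error is at most $x^m<(1-h)^{2m}$.

The $Q$-masses above $r_k(Y)$ and $r_k(X)$ are distributed as $U$ and $xU'$, where $U,U'$ are independent $\mathrm{Beta}(k,m+1-k)$ variables. Rényi's representation states that $-\log U$ has the law of $\sum_{j=k}^mE_j/j$, with independent standard exponentials $E_j$. Hence
$$\operatorname{err}(r_k)=\Pr(D_k>-\log x),\qquad D_k=\sum_{j=k}^m\frac{E_j-E'_j}{j}.$$

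The density of $D_{k_0}$ is symmetric and log-concave. Adding an independent variable cannot increase its probability of lying in a centered interval. Since $D_k$ is also symmetric,
$$\Pr(D_{k_0}>-\log x)\le\operatorname{err}(r_k)\le\tfrac12.$$
The same lower bound holds for $\varsigma r_k$, whose error is at least $1/2$ when $\varsigma\ne1$.

Now take model (1) with Gaussian variance tending to $0$ and $(\rho_+,\rho_-)\to(1,x)$. Its affinity and the law of its pooled score ordering converge to those of the block instance. The inequalities $\sqrt x<1-h$ and $x^m<(1-h)^{2m}$ are strict. So a close enough approximation lies in $\mathcal M_h$ and retains the claimed bound for the minimum.

Apply Theorem 2 to this approximation. Taking $x$ close to $(1-h)^2$, we obtain, for any $\eta>0$, an instance of the required form with
$$\operatorname{err}(T)\ge\Pr\big(D_{k_0}>-2\log(1-h)\big)-\eta.\tag{2}$$

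**Case 2: $k>k_0$.** Use the block instance $(1,x)$ and let $(\rho_+,\rho_-)\to(1-x,0)$. Negating the scores and exchanging the images gives Case 1 with rank $m+1-k\le k_0$. So (2) holds again, with the maximum in place of the minimum.

Finally, $\operatorname{Var}D_{k_0}\sim2/m$, and Lyapunov's central limit theorem applies. The probability in (2) tends to $\Phi(-c\sqrt2)$. ∎

For bounded $m$, the probability in (2) tends to $1/2$ as $h\to0$. Together with Theorem 3, this gives the prompt count in the last row of the table.

### 5.7. Proof of Theorem 4

Consider densities on $[b,a]$ proportional to $(s-b)^\gamma$ for $\gamma\ge0$, and to $(a-s)^{-\gamma}$ for $\gamma\le0$. All are log-concave.

Start at $F_0$ with $\gamma=3$ and $[b,a]=[0,1]$. In each of $4n$ steps, translate upward by $\theta=1/(4n)$ and then make one adjustment.

| Steps | Adjustment |
|---|---|
| $1,\dots,n$ | Decrease $b$ by $1/n$ |
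| $n+1,\dots,2n$ | Decrease $\gamma$ by $6/n$ |
| $2n+1,\dots,3n$ | Decrease $a$ by $1/n$ |
| $3n+1,\dots,4n$ | Increase $\gamma$ by $6/n$ |

Then $F_{4n}=F_0$, and all widths lie in $[1,2]$. Since $n$ is even, $\gamma$ changes sign only by passing through $0$.

For $j\le n$, let $P_j=F_j$ and let $Q_j$ be its translate by $-\theta$. For $j>n$, let $Q_j=F_{j-1}$ and let $P_j$ be its translate by $\theta$. These instances are ordered by log-concavity, and (a) holds.

If the density is nondecreasing, $P_j$ puts mass at least $\theta/2=1/(8n)$ above the support of $Q_j$. If it is nonincreasing, $Q_j$ puts that much mass below the support of $P_j$. This proves (b). It also bounds the affinity by $\sqrt{1-1/(8n)}\le1-1/(16n)$.

For (c), we bound the second moment of the likelihood ratio of $F_j\otimes F_{j-1}$ to $P_j\otimes Q_j$. Only one factor differs.

**Case 1: The shape changes.** After rescaling and possibly reflecting, we compare densities $\alpha's^{\alpha'-1}$ and $\alpha s^{\alpha-1}$ on $[0,1]$. Here $\alpha,\alpha'\ge1$ and $|\alpha-\alpha'|=6/n\le1/2$. The second moment is
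$$\frac{\alpha'^2}{\alpha(2\alpha'-\alpha)}\le\frac1{1-36/n^2}\le e^{48/n^2}.$$

**Case 2: The width changes.** By our choice of instances, the wider law is in the denominator. After rescaling and possibly reflecting, we compare $4s^3$ on $[0,1]$ with $4(s+\epsilon)^3/(1+\epsilon)^4$ on $[-\epsilon,1]$, where $\epsilon\le1/n$. Since $(1+z)^{-3}\le1-3z+6z^2$ for $z\ge0$, the second moment is
$$4(1+\epsilon)^4\int_0^1\frac{s^6\,ds}{(s+\epsilon)^3}\le(1+\epsilon)^4(1-4\epsilon+12\epsilon^2)\le e^{12/n^2}.$$

Given $T$, take $j$ from Lemma 1. The ranking loss lies in $[0,1]$, so Cauchy–Schwarz gives
$$\tfrac1{16}\le\operatorname{err}(T;F_j,F_{j-1})^2\le e^{48m/n^2}\operatorname{err}(T;P_j,Q_j).\qquad∎$$

### 5.8. Proof of Theorem 5

We bound the evidence for the wrong order from above, and the evidence for the correct order from below.

**Lemma 7.** *On every ordered instance, $\mathbb E\,L(Y,X)\le e^2m^{2J}$.*

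*Proof.* Cut $\mathbb R$ into $m$ intervals, each of $(P+Q)$-mass $2/m$. For $\psi\in\Psi$, let $\psi^-$ and $\psi^+$ equal, on each interval, the values of $\psi$ at its left and right endpoints. Use $-1/2$ and $1/2$ at the infinite endpoints. Then $\psi^-\le\psi\le\psi^+$, and telescoping gives $\int(\psi^+-\psi^-)\,d(P+Q)=2/m$.

There are at most $m^{2J}$ such pairs. Each is determined by how many cut points reach each of the $2J$ levels above the lowest.

Ordering gives $\int\psi\,dQ\le\int\psi\,dP$, so $\int\psi^+dQ-\int\psi^-dP\le2/m$. Therefore
$$\mathbb E\prod_i(1+\psi^+(Y_i))(1-\psi^-(X_i))\le e^2.$$
The sum of these products over all pairs dominates $L(Y,X)$. ∎

**Lemma 8.** *On $\mathcal M_h$, $\mathbb E\,L(X,Y)^{-1/2}\le e^{1/2-mh/8}$.*

*Proof.* The function $g=(p-q)/(p+q)$ is nondecreasing where it is defined. Extend it monotonically to $\mathbb R$ with values in $[-1,1]$. We have
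$$\int g^2\,d(P+Q)\ge\int(\sqrt p-\sqrt q)^2\ge2h.$$

Round $g/2$ toward zero to an allowed level, obtaining $\psi\in\Psi$. Where $\psi\ne0$, the ratio $\psi/g$ lies in $(1/4,1/2]$, so $\psi g-\frac32\psi^2\ge g^2/8$. Where $\psi=0$, we have $g^2\le4\cdot4^{-J}\le4/m$.

For $|z|\le1/2$, the binomial series gives $(1+z)^{-1/2}\le1-z/2+\frac34z^2$. Hence
$$\begin{aligned}\mathbb E\big[(1+\psi(X_1))(1-\psi(Y_1))\big]^{-1/2}&\le\exp\Big(-\tfrac12\int\big(\psi g-\tfrac32\psi^2\big)\,d(P+Q)\Big)\\&\le\exp\Big(-\tfrac1{16}\big(2h-\tfrac8m\big)\Big).\end{aligned}$$
Taking the $m$-th power proves the claim. ∎

*Proof of Theorem 5.* Both values of $L$ are at least $1$, because $\psi=0$ is allowed. By Markov's inequality, Hölder's inequality, and Lemmas 7 and 8,
$$\begin{aligned}\Pr\big(L(X,Y)\le L(Y,X)\big)&\le\mathbb E\big[L(Y,X)^{1/3}L(X,Y)^{-1/3}\big]\\&\le\big(e^2m^{2J}\big)^{1/3}\big(e^{1/2-mh/8}\big)^{2/3}\le3m^Je^{-mh/12}.\qquad∎\end{aligned}$$
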